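# A three-column threshold for lexicographically ordered matrices with a large range of entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $m\times n$ matrices over $\{0,\dots,u\}$ whose rows increase lexicographically. For $u\ge m-1$, their convex hull has extension complexity $m^{1+o(1)}$ with two columns, $m^{2+o(1)}$ with three, and $\Omega(m^2)$ with three or more. Linear optimization takes $O(m^2n\log(u+1))$ arithmetic operations in general, and $O(m)$ if $n=2$ and $u\ge m-1$. For polynomially bounded $u$ and $n\ge 2\lceil\log_{u+1}m\rceil+1$, the general bound is optimal up to polylogarithmic factors, unless satisfiability of polynomial-size formulas can be decided faster than exhaustive search by every polynomial factor.

## 1 Introduction

Suppose that a model contains $m\ge2$ interchangeable vectors in $\{0,\dots,u\}^n$ that must be pairwise distinct. Sorting them removes the symmetry and leads to the set $L^u_{m,n}$ of matrices whose rows are strictly increasing in lexicographic order. Let $x_i^t$ be the entry in row $i$ and column $t$, and put
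$$b:=u+1,\qquad \kappa:=\lceil\log_b m\rceil,\qquad \mu(c):=\min\{c\cdot x: x\in L^u_{m,n}\}.$$
We assume $u\geq1$ and $n\ge\kappa$, so that the set is nonempty. Note that $\kappa=1$ exactly when $u\ge m-1$.

For $u=1$, the convex hull is the strict version of the full orbitope of [12], which has extended formulations of size $O(m^3n)$ [11, 13]. Angulo [4] treats general integers. He gives a dynamic program and an extended formulation of size $O(m^3n)$ for $u\ge m-1$, and $O(um^3n)$ otherwise. These are the closest earlier results, and we know of no published superlinear lower bound for either task.

With general integers, the number of columns can stay fixed while $m$ grows. We determine how many columns it takes for the problem to become hard. Write $\operatorname{xc}$ for the least number of inequalities in an extended formulation.

- **Formulations.** For $u\ge m-1$, the exponent of $m$ in $\operatorname{xc}(\operatorname{conv}L^u_{m,n})$ is exactly $1$ for $n=2$ and exactly $2$ for $n=3$. The lower bound $\Omega(m^2)$ holds for all $u$ and all $n\ge2\kappa+1$ (Theorems 4 and 10). These results are unconditional. We do not determine the exponent for $n\ge4$.
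- **Running time.** The value $\mu(c)$ can be computed with $O(m^2n\log b)$ operations (Theorem 9). For polynomially bounded $u$ and $n\ge2\kappa+1$, saving every power of $\log m$ would speed up formula satisfiability (Theorem 5).
- **Sharpness.** If $u\ge m-1$, the condition $n\ge2\kappa+1$ reads $n\ge3$, and two columns take $O(m)$ operations. If $u$ is fixed, then $n\le(2-\varepsilon)\log_b m$ columns take $O(m^{2-\varepsilon/2}\log m)$ operations.

**Remark 1.** *We do not use the Strong Exponential Time Hypothesis, whose refutation was announced in [14]. That hypothesis concerns $k$-CNF formulas. Our reduction starts from arbitrary formulas, for which we know of no algorithm as fast as those in Theorem 5. As explained in [2, Section 6], conclusion (i) of that theorem implies that $\mathsf{E}^{\mathsf{NP}}$ has no formulas of size $2^{o(v)}$ on $v$ inputs. Conclusion (ii) implies that $\mathsf{NEXP}$ is not in nonuniform $\mathsf{NC}^1$.*

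Both lower bounds come from a face whose points encode sequences with almost constant differences, a special case of the quasi-progressions of [5]. Progression detection is proposed as a source of hardness in [6], and the use of formula satisfiability follows [1, 2]. Our algorithms apply standard techniques for Monge matrices [3, 16].

We use Yannakakis' theorem in the following form [17, 7]. Let $P$ be a polytope of positive dimension. Form a matrix by evaluating finitely many affine functions that are nonnegative on $P$ at finitely many points of $P$. Its nonnegative rank is at most $\operatorname{xc}(P)$, with equality if the functions describe $P$ and the points include its vertices. Also, passing to a face does not increase $\operatorname{xc}$.

## 2 A face of progressions

Gap $g$ lies between rows $g$ and $g+1$, and $\Delta_g^t:=x_{g+1}^t-x_g^t$ for $0<g<m$. The block $(p,q]$ consists of rows $p+1,\dots,q$. We write $[\,\cdot\,]$ for an indicator, $z^\pm:=\max\{\pm z,0\}$, and $\theta(z):=z(z-1)$. On the integers, $\theta$ is nonnegative and vanishes only at $0$ and $1$. An affine function is *small* if its coefficients are integers of absolute value $(mnu)^{O(1)}$.

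**Lemma 2.** *Let $F_0=L^u_{m,n}$ and let $r$ be a constant. For $1\le i\le r$, let $f_i$ be small and nonnegative on $F_{i-1}$, and let $F_i$ be its zero set in $F_{i-1}$. Then some small function is nonnegative on $F_0$ and has zero set $F_r$ there.*

*Proof.* Take $\sum_iM^{r-i}f_i$, where the integer $M-1$ bounds every $|f_i|$ on $\{0,\dots,u\}^{m\times n}$. At a point outside $F_r$, the first nonzero term is positive and exceeds the absolute value of the sum of the later terms. $\square$

For integers $R\ge1$ and $K\ge0$, a *progression* is a vector $(d,y)=(d,y_0,\dots,y_K)\in\{0,\dots,R\}^{K+2}$ with
$$y_k-y_{k-1}\in\{2d,2d+1\}\qquad(1\le k\le K).$$

**Theorem 3.** *Let $m\ge(K+6)(R+2)$ and $n\ge2\kappa+1$. With $O(mn)$ operations one can compute a small function, nonnegative on $L^u_{m,n}$, whose zeros there are in bijection with the progressions. On this zero set, $[d=j]$, $[y_k=j]$ and $2d\,[y_0=j]$ are given by small functions, for all $j$ and $k$.*

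We first describe the zeros. Using their sum as an initial function in Lemma 2, set all entries of the first $n-2\kappa-1$ columns to zero. Divide the other columns into consecutive groups of $1$, $\kappa$ and $\kappa$, and read each group as a number in base $b$. This linear map preserves the order of rows. For the rest of the section we may therefore work with three columns. The first is bounded by $u$, and the others by $\bar u:=b^\kappa-1$, where $m-1\le\bar u<bm$.

Put $P_k:=2R+2+(k+1)(R+2)$ for $-1\le k\le K+1$, and define the sets of gaps
$$A:=\{2,4,\dots,2R+2\},\qquad Z_k:=\{P_k,\dots,P_k+R\}\quad(0\le k\le K),$$
$$Z:=\textstyle\bigcup_kZ_k,\qquad Q:=\{P_{K+1}+2j:0\le j\le R\}.$$
For any $(d,y)\in\{0,\dots,R\}^{K+2}$, let $J:=R+1-d$ and
$$l_{-1}:=2J=P_{-1}-2d,\quad l_k:=P_k+y_k\ \ (0\le k\le K),\quad l_{K+1}:=P_{K+1}+2d,\quad l_{K+2}:=m.$$
Define the matrix $X(d,y)$ as follows.

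- Its first column is $0$ up to row $l_{K+1}$ and $1$ afterwards.
- Its second column starts at $0$ and increases by one at gaps $2,4,\dots,2J,l_0,\dots,l_K$. It drops to $0$ at gap $l_{K+1}$ and changes nowhere else.
- Its third column reads $0,\bar u$ on each of the first $J$ pairs of rows. It reads $0,1,2,\dots$ on each block $(l_{k-1},l_k]$, $0\le k\le K+2$.

These entries respect the bounds, and the rows are strictly increasing.

**Example 1.** *For $R=1$, $K=0$, $m=18$ and $d=y_0=1$, the transpose of $X(d,y)$ is*
$$\left[\begin{array}{cc|cccccc|cccc|cccccc}
0&0&0&0&0&0&0&0&0&0&0&0&1&1&1&1&1&1\\
0&0&1&1&1&1&1&1&2&2&2&2&0&0&0&0&0&0\\
0&\bar u&0&1&2&3&4&5&0&1&2&3&0&1&2&3&4&5
\end{array}\right].$$
*Increasing $d$ moves $l_{-1}$ and $l_{K+1}$ in opposite directions. This is what allows $d$ and $y_0$ to vary independently on one face.*

*Proof of Theorem 3.* We give five further functions for Lemma 2. By inspection, the first four vanish at every $X(d,y)$.

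*Step 1.* Let
$$f_1:=x_1^1+x_1^2+x_1^3+x_3^3+x_m^2+\sum_{g\notin Q}\Delta_g^1\ \ge0.$$
On $F_1$, rows $2$ and $3$ begin with $0$ and $x_3^3=0$. Hence $x_3^2\ge1>x_m^2$, which forces $x_m^1\ge1$.

*Step 2.* The function
$$f_2:=x_m^1-1+\sum_{g\notin A\cup Z\cup Q}\Delta_g^2$$
is thus nonnegative on $F_1$. On $F_2$, the first column has a single unit step, at a gap $l_{K+1}=P_{K+1}+2d$. This defines $d$. Since $[d=j]=\Delta^1_{P_{K+1}+2j}$, every function of $d$ is now linear in $x$. The second column vanishes after row $l_{K+1}$. Up to that row it is nondecreasing, with steps only in $A\cup Z\cup Q$.

*Step 3.* We use an inequality of a type familiar from lot-sizing [15]. For $0\le k\le K$, put $h:=P_k+R+1$ and
$$\lambda_k:=x_h^3-\sum_{i=P_k}^{h-1}(1-x_h^2+x_i^2).$$
On $F_2$, a summand equals $1$ if row $i$ agrees with row $h$ in the first two columns, and is nonpositive otherwise. The entry $x_h^3$ is at least the total number of earlier rows that agree with row $h$ in this way. Hence $\lambda_k\ge0$.

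If $\lambda_k=0$, then no summand is negative and row $P_k-1$ does not agree with row $h$. Since $\Delta^2_{P_k-1}=0$, this gives $x_h^2-x^2_{P_k}=1$. Let $f_3:=\sum_k\lambda_k$. On $F_3$, the second column has a single unit step in $Z_k$, at a gap $l_k=P_k+y_k$. This defines $y_k$, and $[y_k=j]=\Delta^2_{P_k+j}$.

*Step 4.* For $1\le j\le R+1$, put $\sigma_j:=(1-\Delta_{2j}^3)/(\bar u+1)$. Let $S$ be the set of these $j$ with $\Delta^2_{2j}\ge1$. On $F_3$ we have
$$\sigma_j\le[j\in S],\qquad \sum_{g\in Q}x_g^2\ge(d+1)(|S|+K+1). \tag{1}$$
With $J=R+1-d$, the affine function
$$\Psi:=2\sum_{g\in Q}x_g^2-\sum_{j=1}^{R+1}(2R+5-2j)\sigma_j-2(d+1)(K+1)+J^2$$
therefore satisfies
$$\Psi\ge J^2+\sum_{j\in S}\bigl(2(j-J)-1\bigr)\ge0.$$
The last inequality is tight only for $S=\{1,\dots,J\}$.

Let $f_4:=(\bar u+1)\Psi$. On $F_4$, we have $S=\{1,\dots,J\}$ and equality throughout (1). The second equality shows that the second column has only unit steps in $A$ and no step in $Q$ before $l_{K+1}$. Thus the first two columns are those of $X(d,y)$. The first equality and $x_1^3=0$ give the first $2J$ entries of its third column.

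*Step 5.* On $F_4$, we have $x_h^3\ge h-l_{k-1}-1$ for $h\in(l_{k-1},l_k]$. Consequently
$$2\sum_{h>P_{-1}}x_h^3\ \ge\ D(d,y):=\sum_{k=0}^{K+2}\theta(l_k-l_{k-1})-\theta(2d).$$
Equality fixes the third column after row $P_{-1}$, and then strict increase fixes it on $(l_{-1},P_{-1}]$. So equality holds exactly for $x=X(d,y)$. Compare $D$ with
$$E(d,y):=\sum_{k=1}^K\theta(y_k-y_{k-1}-2d).$$
Both quadratic polynomials have the mixed terms
$$4dy_0-2\sum_{k=1}^Ky_{k-1}y_k-4dy_K.$$
Hence $D-E$ is a sum of functions of one variable each, and so it is affine in $x$. The function
$$f_5:=2\sum_{h>P_{-1}}x_h^3-(D-E)$$
satisfies $f_5\ge E\ge0$ on $F_4$. It vanishes exactly at the matrices $X(d,y)$ with $(d,y)$ a progression.

All five functions are small and can be written down with $O(mn)$ operations. Finally, on $F_5$ we have
$$1-\Delta^3_{P_0+j}=[y_0=j]\,(R+2+j+2d),$$
which expresses $2d\,[y_0=j]$ by a small function. $\square$

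## 3 The case $n\ge2\kappa+1$

This section proves the two lower bounds.

**Theorem 4.** *Let $m\ge18$, $n\ge2\kappa+1$ and $R:=\lfloor m/6\rfloor-2$. Then $\operatorname{xc}(\operatorname{conv}L^u_{m,n})\ge R(R+1)$.*

A *formula* is a tree of binary AND and OR gates with literals at the leaves, and its size is the number of leaves. Running times refer to a deterministic word RAM.

**Theorem 5.** *Let $u=u(m)$ and $n=n(m)\ge2\kappa+1$ be polynomially bounded functions, computable in time $O(m)$. Consider computing $\mu(c)$ for these parameters and polynomially bounded integer costs.*

*(i) Suppose this takes time $O(m^{2-\varepsilon}n)$ for some $\varepsilon>0$. Then, for some $\delta>0$, satisfiability of formulas with $v$ variables and size at most $2^{\delta v}$ is decidable in time $O(2^{(1-\delta)v})$.*

*(ii) Suppose this takes time $O(m^2n/\log^km)$ for every $k$. Then, for every $k$, satisfiability of formulas with $v$ variables and size at most $v^k$ is decidable in time $O(2^v/v^k)$.*

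**Remark 6.** *For $u=1$, append the binary expansion of $m-i$ to row $i$. This identifies $\operatorname{conv}L^1_{m,n}$ with a face of the full orbitope in which equal rows are allowed. That orbitope therefore needs $\Omega(m^2)$ inequalities once it has $3\lceil\log_2m\rceil+1$ columns.*

*Proof of Theorem 4.* Apply Theorem 3 with $K=0$, so that every pair $(d,y)\in\{0,\dots,R\}^2$ is a progression. For $S\subseteq\{0,\dots,R\}$ and $1\le k\le R$, the function
$$[y\in S](k-d)+(d-k)^+=\begin{cases}(k-d)^+&\text{if }y\in S,\\ (d-k)^+&\text{if }y\notin S\end{cases}$$
is affine and nonnegative on the face. Form the matrix of these values, with rows $(S,k)$ and columns $(d,y)$. Mark the entries with $d=k-1$ and $y\in S$. There are $R(R+1)2^R$ marked entries, all positive.

Consider a rectangle of positive entries, and let $Y$ be the set of values $y$ occurring in its marked entries. Each $y\in Y$ occurs with only one value $k=k(y)$. Indeed, two values $k<k'$ would place a zero in the rectangle, at a row $(S,k)$ with $y\in S$ and the column $(k'-1,y)$.

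Now take a marked entry of the rectangle in row $(S,k(y))$, and any $y'\in Y$. Positivity in column $(k(y')-1,y')$ shows that $y'\in S$ if and only if $k(y')\le k(y)$. Thus $y$ determines $S\cap Y$, and the rectangle has at most $|Y|2^{R+1-|Y|}\le2^R$ marked entries. Every nonnegative rank-one summand is supported on such a rectangle, so at least $R(R+1)$ summands are needed. $\square$

For Theorem 5, we first encode a formula by progressions and then combine many instances into one.

**Proposition 7.** *Given a formula of size $s$ on $v$ variables, with $v$ large, one can compute $K$, $R$ and sets $T,S_0,\dots,S_K\subseteq\{0,\dots,R\}$ with the following property. The formula is satisfiable if and only if some progression has $d\in T$ and $y_k\in S_k$ for all $k$. Both $(K+6)(R+2)$ and the running time are at most $2^{v/2}(sv)^{O(1)}$.*

*Proof.* Let $\nu:=\lceil6\log_2v\rceil$ and $r:=\lceil v/(2\nu)\rceil$, and let $p_1<\dots<p_r$ be the first primes above $2^\nu$. The gap after a prime $p$ is $O(p^{2/3})$ [10], so $p_r\le2^\nu(1+O(1/v))$. Hence
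$$N:=p_1\cdots p_r=O(2^{\nu r})=O(2^{v/2}v^6).$$

Divide the variables into groups of size at most $\nu$, indexed by $(j,\epsilon)\in\{1,\dots,r\}\times\{0,1\}$. A pair $(z,w)\in\{0,\dots,N-1\}^2$ assigns to group $(j,\epsilon)$ the low-order bits of $(z+\epsilon w)\bmod p_j$. By the Chinese remainder theorem, every assignment arises. We say that layer $k$ *reads* group $(j,\epsilon)$ if $k\equiv\epsilon\pmod{p_j}$. In that case $z+kw$ determines the values of the group.

Next we associate with each subformula a set $W\subseteq\{0,\dots,\ell\}^2$ with start $(0,0)$ and end $(\ell,\ell)$. Paths in $W$ use steps $(1,0)$ and $(0,1)$.

- For a literal, take the whole square with $\ell=p_r$. Label every point other than the start and the end with the literal.
- For an AND gate with children $W_1,W_2$, take $\ell=\ell_1+\ell_2$ and the union of $W_1$ and $W_2+(\ell_1,\ell_1)$.
- For an OR gate, take $\ell=\ell_1+\ell_2+2$ and the translates $W_1+(0,\ell_2+2)$ and $W_2+(\ell_1+2,0)$. Add the straight segments from $(0,0)$ to their starts and from their ends to $(\ell,\ell)$.

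A path from start to end traverses both children of an AND gate, and exactly one child of an OR gate, from start to end. For the whole formula, $\ell\le s(p_r+2)$.

In the final set $W$, the layer of a point is the sum of its coordinates. A point is *blocked* if its label is false and its layer reads the group of that label. Every path through the square of a literal meets labelled points in at least $p_r$ consecutive layers, one of which reads the literal. By induction, an unblocked path from start to end exists exactly when the formula is true.

Put $K:=2\ell$, $B:=2\ell+2$, $R:=B(K+1)N$ and $T:=\{Bw/2:0\le w<N\}$. Let $S_k$ consist of the numbers $Bz_k+e_k$ such that

- $0\le z_k<(k+1)N$ and $(e_k,k-e_k)\in W$, and
- this point is unblocked when $z_k$ is used as the value of $z+kw$.

For $y_k=Bz_k+e_k\in S_k$ we have $0\le e_k\le\ell\le B-2$. Hence $y_k-y_{k-1}\in\{Bw,Bw+1\}$ is equivalent to
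$$z_k-z_{k-1}=w\quad\text{and}\quad e_k-e_{k-1}\in\{0,1\}.$$
The required progressions are therefore exactly the pairs $(z_0,w)$ together with an unblocked path for their assignment. The size and time bounds follow by listing the sets. $\square$

**Proposition 8.** *Let $\Phi_1,\dots,\Phi_H$ be small and nonnegative on $L^u_{m-1,n_0}$, and let $n\ge H(n_0+\lceil\log_2m\rceil+1)$. With $O(mn)$ operations one can compute a small function, nonnegative on $L^u_{m,n}$, that has a zero there if and only if some $\Phi_\tau$ has a zero in $L^u_{m-1,n_0}$.*

*Proof.* Form $H$ consecutive windows of columns. Each has one gate column, then $n_0$ data columns, and then $\lceil\log_2m\rceil$ tag columns. The data and the tag of a window refer to the first $m-1$ rows. We apply Lemma 2 to four functions.

First, set to zero all columns outside the windows, the first $m-1$ rows in the gate columns, and the last row outside the gate columns.

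Second, take the sum of the last row minus one, which is nonnegative because that row is not zero. On the zero set, the last row has a single $1$, in some window $\tau$. Every function of $\tau$ is now linear. The other rows precede the last one exactly when they vanish before window $\tau$.

Third, let $Y$ be the tag whose row $i$ is $u$ times the binary expansion of $m-i$. The $\ell_1$-distance to $Y$ is affine on the box, because all entries of $Y$ are at their bounds. Take the sum of the distances of all $H$ tags to $Y$, minus $(\tau-1)\|Y\|_1$. This forces every tag from window $\tau$ onwards to equal $Y$. The rows of $Y$ strictly decrease, so feasibility now means precisely that the data of window $\tau$ lie in $L^u_{m-1,n_0}$. Later data are unrestricted.

Fourth, writing $x_{(j)}$ for the data of window $j$, take
$$\sum_{j=1}^H\Phi_j(x_{(j)})-\sum_{j<\tau}\Phi_j(0)-\sum_{j>\tau}\min\bigl\{\Phi_j(z):z\in\{0,\dots,u\}^{(m-1)\times n_0}\bigr\}.$$
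This is at least $\Phi_\tau(x_{(\tau)})\ge0$, and equals $\Phi_\tau(x_{(\tau)})$ for a suitable choice of the later data. $\square$

*Proof of Theorem 5.* Choose $C\ge1$ with $n(m)\le m^C$ for large $m$. Given a formula of size $s$, keep $v':=\lfloor v/(C+1)\rfloor$ variables and enumerate the values of the others. Replacing constant leaves by $z\vee\neg z$ or $z\wedge\neg z$ gives $2^{v-v'}$ formulas of size at most $2s$.

Let $m:=\lceil2^{v'/2}(sv)^{C_0}\rceil$, where the absolute constant $C_0$ is large enough that Proposition 7 gives $(K+6)(R+2)\le m-1$ for each of them. For the sizes in the theorem, with $\delta$ small and $v$ large, we have $m\le2^{v'}$ and hence $n\le2^{v-v'}$.

Use Lemma 2 to combine the function of Theorem 3 with
$$[d\notin T]+\sum_k[y_k\notin S_k].$$
The result is small and nonnegative, and has minimum zero exactly when the restricted formula is satisfiable. It can be built on $L^u_{m,n}$, or on $L^u_{m-1,n_0}$ with $n_0:=2\kappa+1$.

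Process the formulas in batches of
$$H:=\max\left\{1,\left\lfloor\frac{n}{n_0+\lceil\log_2m\rceil+1}\right\rfloor\right\}=\Omega(n/\log m),$$
using Proposition 8 if $H>1$. Since $H\le2^{v-v'}$, there are $O(2^{v-v'}n^{-1}\log m)$ batches. Building all instances takes time $2^{v-v'/2}(sv)^{O(1)}$.

If one instance is solved in time $O(m^2n/h(m))$, then solving all of them takes time $O(2^v(sv)^{C_1}/h(m))$, for an absolute constant $C_1$. Both claims follow because $\log m=\Omega(v)$. $\square$

## 4 A faster dynamic program

The next bound matches Theorem 5 up to polylogarithmic factors. For fixed $u$, it also shows that the factor $2$ in $n\ge2\kappa+1$ is the right one.

**Theorem 9.** *The value $\mu(c)$ can be computed with $O\bigl(mn\min\{m,b^{\lceil n/2\rceil}\}\log b\bigr)$ arithmetic operations.*

A matrix $G$ is *Monge* if $G(p,q)+G(p',q')\le G(p,q')+G(p',q)$ for $p<p'$ and $q<q'$. Adding functions of $p$ alone or of $q$ alone preserves this property. All row or column minima of a Monge matrix with at most $N$ rows and columns can be found with $O(N)$ operations [3]. The $(\min,+)$ product of two such matrices is Monge and takes $O(N^2)$ operations (see, e.g., [9]).

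From now on, $a_l^t:=\sum_{h>l}c_h^t$ for $0\le l\le m$.

*Proof.* List the words over $\{0,\dots,u\}$ indexed by columns $t,\dots,n$ in lexicographic order. A *walk* in $\{0,\dots,m\}$ takes one step for each word. The step from $l$ to $l'$ for the word $\omega$ costs
$$\sum_{j\ge t}\omega^j(a_l^j-a_{l'}^j)+M\theta(l'-l).$$
Call a walk *proper* if all its increments are $0$ or $1$. Proper walks from $p$ to $q$ correspond, with equal costs, to strictly ordered matrices on the block $(p,q]$ and columns $t,\dots,n$.

Put $C:=nu\|c\|_\infty$ and $M:=C(2m+1)+1$. Let $\Theta$ be the sum of the values of $\theta$ along a walk. Since $|z|\le z+\theta(z)$ for integers $z$, the remaining cost of the walk has absolute value at most $C(m+\Theta)$. Thus proper walks cost at most $Cm$, and all others cost more.

Let $G^t(p,q)$ be the least cost of a walk from $p$ to $q$, so that $\mu(c)=G^1(0,m)$. The matrix $G^{n+1}(p,q)=M\theta(q-p)$ is Monge. Splitting a walk according to its digit in column $t$ gives
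$$G^t(p,q)=\min_{p=l_0,l_1,\dots,l_b=q}\ \sum_{k=1}^b\bigl(G^{t+1}(l_{k-1},l_k)+a^t_{l_k}\bigr)-b\,a_q^t.$$
So every $G^t$ is Monge, and repeated squaring computes them all with $O(m^2n\log b)$ operations.

Now suppose $b^{\lceil n/2\rceil}<m$, and put $w:=b^{\lfloor n/2\rfloor}$. For $0\le i\le m/w$, let $I_i:=[(i-1)w,(i+1)w]\cap\{0,\dots,m\}$. Compute the Monge matrix of the last $\lfloor n/2\rfloor$ columns for walks confined to $I_i$. Over all $i$, this takes $O(mwn\log b)$ operations.

A full walk consists of segments of $w$ steps, one for each of the $b^{\lceil n/2\rceil}$ prefixes. Restrict to walks in which a segment ending at $q$ stays in $I_{\lfloor q/w\rfloor}$. This keeps all proper walks. A prefix changes the cost of a segment only by a function of its start plus a function of its end. We can therefore update the least costs of reaching each $q$ with $O(mn)$ operations per prefix, by taking column minima in each $I_i$ and omitting unreachable starting points. $\square$

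## 5 The case $n\le3$ and $u\ge m-1$

Finally, we show that both lower bounds fail for two columns, and that Theorem 4 has the right exponent for three.

**Theorem 10.** *Let $u\ge m-1$ and $n\in\{2,3\}$. Then*
$$\operatorname{xc}(\operatorname{conv}L^u_{m,n})\le m^{n-1}2^{O(\sqrt{\log m})}.$$
*For $n=2$, the value $\mu(c)$ can be computed with $O(m)$ arithmetic operations.*

For $n=2$ the polytope has dimension at least $m$, so this exponent is optimal too. The proof writes each slack as a sum of reduced costs in a shortest path problem. We first factor these reduced costs, in three stages.

Let $e(X,Y):=X^+[Y<0]+X^-[Y\ge0]$. Let $E_N$ be the matrix with rows $(i,j)$ and columns $(p,q)$ in $\{0,\dots,N-1\}^2$, and with entries $e(p-i,q-j)$.

**Lemma 11.** *The nonnegative rank $\rho(N)$ of $E_N$ is at most $N2^{O(\sqrt{\log N})}$.*

*Proof.* We show that
$$\rho(kN)\le4k\rho(N)+4k^4N. \tag{2}$$
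Write $p=p_1N+p_0$ with $0\le p_0<N$, and similarly for $q,i,j$. Put $X_h:=p_h-i_h$ and $Y_h:=q_h-j_h$ for $h=0,1$.

From $E_{kN}$, subtract $e(X_0,Y_0)$ wherever $p_1+q_1=i_1+j_1$ and $p_1\equiv i_1\pmod2$. The subtracted matrix is block diagonal with at most $4k$ blocks, each obtained from $E_N$ by repeating rows and columns. Its nonnegative rank is at most $4k\rho(N)$.

Divide the remainder into $k^4$ submatrices by fixing $i_1,j_1,p_1,q_1$. We check that each is nonnegative, with nonnegative rank at most $4N$.

- If $X_1=Y_1=0$, the submatrix is zero.
- If nothing was subtracted and $Y_1\ne0$, its entries depend only on $(i_0,p_0)$. So $N$ terms suffice.
- If nothing was subtracted and $Y_1=0$, then $X_1\ne0$. The entries are $|X_1N+X_0|$ times a $0/1$ function of $(j_0,q_0)$. The first factor is a nonnegative function of $p_0$ plus a nonnegative function of $i_0$. So $2N$ terms suffice.
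- Otherwise, something was subtracted and $|X_1|\ge2$. For $X_1\ge2$ and $X_1\le-2$, respectively, the entries are
$$\bigl((X_1-1)N-X_0^-\bigr)+N[Y_0<0]+(N+X_0)[Y_0\ge0],$$
$$\bigl((|X_1|-1)N-X_0^+\bigr)+N[Y_0\ge0]+(N-X_0)[Y_0<0].$$
As in the previous cases, the three summands need at most $N$, $N$ and $2N$ terms.

This proves (2). Since $\rho(1)=0$, we get $\rho(k^h)\le4^{h+1}k^{h+3}$. Take $h=\lceil\sqrt{\log_2N}\rceil$ and $k=2^h$, and use that $\rho$ is nondecreasing. $\square$

**Lemma 12.** *Let $p$ and $q$ range over integer intervals with fewer than $N$ elements each. Suppose that every row of a nonnegative matrix with columns $(p,q)$ has the form $\alpha_p+\beta_q-p\psi_q$ with $\psi$ nondecreasing, where $\alpha,\beta,\psi$ depend on the row. Then the nonnegative rank is at most $\rho(N)+2N$.*

*Proof.* We may assume that both intervals start at $0$. Fix a row. Let $\hat\alpha$ be the largest convex minorant of $\alpha$, and put $\hat\beta_q:=\max_p(p\psi_q-\hat\alpha_p)$. Each function $p\mapsto p\psi_q-\beta_q$ is an affine minorant of $\alpha$, so $\hat\beta\le\beta$. The differences $\alpha_p-\hat\alpha_p$ and $\beta_q-\hat\beta_q$ account for at most $2N$ terms.

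The slopes $s_h:=\hat\alpha_h-\hat\alpha_{h-1}$ are nondecreasing. Let $i(\lambda):=|\{h:s_h\le\lambda\}|$ and $j(\lambda):=|\{q:\psi_q\le\lambda\}|$. Then
$$\hat\alpha_p+\hat\beta_q-p\psi_q=\sum_{h\le p}(s_h-\psi_q)^++\sum_{h>p}(\psi_q-s_h)^+=\int_{\mathbb R}e\bigl(p-i(\lambda),q-j(\lambda)\bigr)\,d\lambda.$$
The integrand vanishes for large $|\lambda|$, so this is a nonnegative combination of rows of $E_N$. $\square$

**Proposition 13.** *Let $b\ge m$. Consider a nonnegative matrix with columns $(p,l,q)$, where $0\le p\le l\le q\le m$ and $p<q$. If every row has the form $\alpha_p+\beta_q+(b-q+p)a_l$, where $\alpha,\beta,a$ depend on the row, then the nonnegative rank is at most $m2^{O(\sqrt{\log m})}$.*

*Proof.* Let $z:=\lfloor m/2\rfloor$, and first consider the columns with $p\le z<l$. Put $\psi_q:=\min_{z<h\le q}a_h$. An entry equals
$$\bigl(\alpha_p+\beta_q+(b-q+p)\psi_q\bigr)+(b-q+p)\Bigl(a_l-\psi_l+\sum_{l<h\le q}(\psi_{h-1}-\psi_h)\Bigr).$$
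The first part is itself an entry of the same row, so it is nonnegative. Lemma 12 applies to it because $-\psi$ is nondecreasing. The second part combines $O(m)$ nonnegative functions of the row, with nonnegative coefficients that depend only on the column.

The columns with $l\le z<q$ are symmetric under reversal of the indices. Those with $q\le z$ or $p>z$ are treated recursively. There are $O(\log m)$ levels, each contributing $m2^{O(\sqrt{\log m})}$ terms by Lemma 11. $\square$

*Proof of Theorem 10.* Describe a nondecreasing column $w$ on a block $(p,q]$ by its steps
$$\eta_p:=w_{p+1},\qquad \eta_l:=w_{l+1}-w_l\ \ (p<l<q),\qquad \eta_q:=u-w_q.$$
They are nonnegative and sum to $u$. In column $t$, the cost of $w$ is $\sum_l\eta_la_l^t-ua_q^t$. Requiring $\eta_l\ge1$ at prescribed interior gaps defines a simplex, which is nonempty since $u\ge m-1$. Each vertex of this simplex puts all the surplus on one gap.

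Given $x\in L^u_{m,n}$, consider for each $t$ the maximal blocks of rows that agree before column $t$. On each of them, prescribe the gaps at which column $t$ increases. Then $x$ lies in the corresponding product of simplices, whose vertices belong to $L^u_{m,n}$. So $\operatorname{conv}L^u_{m,n}$ is generated by the matrices specified by nested partitions of the rows into blocks, together with one surplus gap for each block and column. Every such specification is feasible.

In the last column, all interior gaps of a block are prescribed. With surplus at $l$, its cost on $(p,q]$ is
$$\gamma(p,l,q):=\sum_{p<h<q}a_h^n+(b-q+p)a_l^n-ua_q^n.$$
For the first column, put $a^*:=\min_la_l^1$ and $\pi_l:=a_l^1-a^*\ge0$. Let $\pi'_l:=\pi_l$ for $l<m$, and $\pi'_m:=0$. If this column has $r-1$ prescribed gaps and surplus at $g$, its cost is $ua^*+(b-r)\pi_g$ plus the sum of $\pi$ over the prescribed gaps.

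We now define a digraph. Below, $(p,l,q)$ ranges over the triples of Proposition 13.

- For $n=2$, the nodes are $0,\dots,m$. Each triple gives an arc $p\to q$ of length $\gamma(p,l,q)+\pi'_q$.
- For $n=3$, the nodes are $0,\dots,m$ and the pairs $(j,p)\in\{0,\dots,m\}^2$, where $j$ records the surplus gap of the second column. For each $j$, each triple gives an arc $(j,p)\to(j,q)$ of length $\gamma(p,l,q)+a_q^2-a_j^2$. There are also arcs $p\to(j,p)$ of length $0$ for $p\le j$, and arcs $(j,q)\to q$ of length $b(a_j^2-a_q^2)+\pi'_q$ for $q\ge j$.

All nodes are reachable from $0$. The only cycles are $j\to(j,j)\to j$, and they have nonnegative length. A specification corresponds to a simple path from $0$ to $m$ together with a gap $g$, and its matrix costs $ua^*+(b-r)\pi_g$ plus the length of the path.

Let $V$ denote distance from node $0$. Since some $\pi_g$ is zero, $\mu(c)=ua^*+V(m)$. Therefore
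$$c\cdot x-\mu(c)=(b-r)\pi_g+\sum_{\text{arcs of the path}}\bigl(V(\text{tail})+\text{length}-V(\text{head})\bigr). \tag{3}$$
All terms are nonnegative. View (3) as a matrix whose columns are the specifications and whose rows are the vectors $c$ of a linear description of the polytope.

The first term has nonnegative rank at most $m+1$. The arcs indexed by triples form one family if $n=2$, and $m+1$ families if $n=3$. The reduced costs of each family satisfy Proposition 13, and summing them along a path only adds columns of the factored matrix. For $n=3$, the other arcs contribute $O(m^2)$ terms. Yannakakis' theorem gives the stated bound.

Finally, let $n=2$. For $p<q$, the shortest arc from $p$ to $q$ has length $G^2(p,q)+\pi'_q$, with $G^2$ the Monge matrix of Section 4. By the formula for $\gamma$, this length takes constant time to evaluate after $O(m)$ preprocessing for prefix sums and range minima [8]. Wilber's algorithm [16] finds a shortest path from $0$ to $m$ in a complete acyclic digraph with Monge lengths using $O(m)$ operations and length evaluations. It therefore computes $\mu(c)$ with $O(m)$ operations. $\square$
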